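# Sigmoidal Tree Nets for Near-Optimal Approximation and Learning of Composite Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep nets approximate compositions of low-dimensional smooth functions at rates that do not depend on the input dimension. The known constructions compute each intermediate feature once and share it among many neurons. A net with tree structure cannot share features, and copying them multiplies the sizes of the parts. We prove that this multiplication can be avoided. For smooth sigmoidal activation functions and any fixed hierarchy of Hölder classes, tree nets with $n$ polynomially bounded parameters and depth $O(\log n)$ attain the uniform error $n^{-\beta}$ up to a power of $\log n$. Here $\beta$ is the effective exponent of the hardest single constituent. Empirical risk minimization on these trees has the learning rate $m^{-2\beta/(2\beta+1)}$, up to logarithmic factors, for $m$ samples with bounded outputs. If no constituent has more variables than the input, then no architecture of the same size, depth and parameter bound has a larger approximation exponent. If, in addition, all constituents are at least Lipschitz, the exponent of ReLU tree nets of fixed depth tends to $\min\{\beta,2\}$ as the depth increases.

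**Keywords:** deep nets, tree structure, hierarchical composition, approximation rate, empirical risk minimization

## 1. INTRODUCTION

A common explanation for the success of deep learning is that deep neural networks (deep nets) build complicated features from simple ones and reuse what they have built [1]. The standard mathematical model for this is a hierarchical composition of smooth functions, each depending on few variables. Deep nets approximate and learn such a composition at the rate of its hardest constituent, whatever the input dimension. This was established in [2–5], extended to deep fully connected nets (DFCN) in [6, 7], and recently refined in [8, 9].

Chui, Lin and Zhou [10] proposed to replace DFCN by nets with tree structure, in which each neuron passes its output to exactly one other neuron. They bounded the capacity of these nets and argued that no approximation ability is lost. Their learning rate, however, takes the approximation rate as a hypothesis. The hypothesis was verified for radial functions $g(|\mathbf x|^2)$ in [11], where the inner feature is approximated by a net of bounded size and is therefore cheap to copy.

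General composite features are a more serious test. The constructions in [2–9] feed the output of a large inner net to many neurons of a large outer net. In a tree, each of these neurons needs its own copy of the inner net. For $q$ levels of $r$-smooth functions of $t$ variables, with $r\ge1$, copying turns the nets of [2], of size $O(\varepsilon^{-t/r})$, into trees of size of order $\varepsilon^{-qt/r}$. It is thus natural to ask whether the advantage of deep nets on compositions depends on feature sharing.

In this paper we show that, for sigmoidal nets and up to logarithmic factors, it does not. In the example above, tree nets of size $\varepsilon^{-t/r}$ times a power of $\log(1/\varepsilon)$ suffice. This follows from a composition theorem: when a Hölder function is applied to arbitrary features that trees can approximate, the size exponents combine by a maximum instead of a sum.

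Our construction treats the outer function as a table indexed by the digits of the inner features. A tree that searches a table reads the digit at its root a few times and the digit at its leaves very many times. We therefore place the finest digits, which require large inner nets, at the root, and the coarsest digits at the leaves. A slightly redundant number system lets us compute every digit at the cost of its own scale, while keeping all digits consistent.

## 2. TREE NETS AND COMPOSITE FEATURES

Let $\mathbb I=[-1,1]$ and $\mathbf x=(x^{(1)},\dots,x^{(d)})\in\mathbb I^d$, and write $\|\cdot\|$ for the uniform norm on $\mathbb I^d$. We use the tree nets of [10], with one activation function $\phi$ and the same branching number $N\ge2$ in all layers. Tree nets of depth $0$ and of depth $L\ge1$ are, respectively,

$$H(\mathbf x)=\sum_{j=1}^d a_j\phi(w_jx^{(j)}+b_j),\qquad H(\mathbf x)=\sum_{j=1}^N a_j\phi\big(H_j(\mathbf x)+b_j\big),\tag{1}$$

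where $H_1,\dots,H_N$ are tree nets of depth $L-1$, each with its own parameters. The number $\mathcal A_L$ of parameters satisfies

$$N^L\le\mathcal A_L=3dN^L+2\sum_{l=1}^LN^l\le7dN^L.\tag{2}$$

Let $\mathcal H^{tree}_{N,L,\alpha}$ be the set of tree nets of depth $L$ whose parameters are bounded in absolute value by $\mathcal A_L^\alpha$.

**Assumption 1.** *The function $\phi:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz, and $\phi(-u)+1-\phi(u)\le c_1/u$ for some $c_1$ and all $u>0$. It is three times continuously differentiable near a point $\theta_0$ with $\phi'(\theta_0)\ne0$ and $\phi''(\theta_0)\ne0$.*

The logistic, hyperbolic tangent, arctan and Gompertz sigmoids, normalized as in [10], satisfy this assumption.

Let $r=s+v$ with $s\in\mathbb N_0$ and $0<v\le1$, and let $c_0\ge2$. Denote by $Lip_t^{(r,c_0)}$ the set of $g:\mathbb I^t\to\mathbb I$ whose partial derivatives of order at most $s$ are bounded by $c_0$ and satisfy

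$$|\partial^\gamma g(\mathbf u)-\partial^\gamma g(\mathbf u')|\le c_0|\mathbf u-\mathbf u'|_\infty^v,\qquad|\gamma|=s.$$

Fix $q\ge1$, $\mathbf t=(t_1,\dots,t_q)\in\mathbb N^q$ and $\mathbf r=(r_1,\dots,r_q)\in(0,\infty)^q$. The composite features are defined by $\mathcal C_0=\{x^{(1)},\dots,x^{(d)}\}$ and

$$\mathcal C_l=\big\{g(h_1,\dots,h_{t_l}):g\in Lip_{t_l}^{(r_l,c_0)},\ h_1,\dots,h_{t_l}\in\mathcal C_{l-1}\big\},\qquad1\le l\le q.$$

A feature may be used any number of times. Up to rescaling, $\mathcal C_q$ contains the composition model of Schmidt-Hieber [5]. Its exponent is

$$\beta=\min_{1\le i\le q}\ \frac{r_i}{t_i}\prod_{l=i+1}^q\min\{r_l,1\}.\tag{3}$$

For example, for $r\ge1$, the binary hierarchies of [2] have $d=2^q$ and $\beta=r/2$. The generalized additive functions $g\big(d^{-1}\sum_jg_j(x^{(j)})\big)$ with $r$-smooth $g$ and $g_j$ have $\beta=r$.

## 3. APPROXIMATION ABILITY OF TREE NETS

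Write $\operatorname{dist}(U,V)=\sup_{f\in U}\inf_{H\in V}\|f-H\|$. Our main result is the following estimate. All proofs are given in section 5.

**Theorem 1.** *Under Assumption 1, there are constants $C_1\ge4$ and $C_2,\alpha\ge1$, depending only on $\phi,c_0,\mathbf t,\mathbf r$, such that for all $d,L\ge1$ and $N\ge C_1L^2$,*

$$\operatorname{dist}\big(\mathcal C_q,\mathcal H^{tree}_{N,L,\alpha}\big)\le N^{-\beta(L-C_2q)}.\tag{4}$$

*If $t_l=t$ and $r_l=r\ge1$ for all $l$, the constants do not depend on $q$.*

A standard capacity argument shows that $\beta$ cannot be increased, even if sharing is allowed.

**Proposition 1.** *Suppose $t_l\le d$ for all $l$. Let $\mathcal F$ be the set of functions computed by any fixed feed-forward architecture with a Lipschitz activation function, at most $L+1$ layers of neurons, and $n\ge2$ weights and biases bounded by $n^\alpha$, where $L\ge1$. Then*

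$$\operatorname{dist}(\mathcal C_q,\mathcal F)\ge C_3(Ln\log n)^{-\beta},\tag{5}$$

*where $C_3>0$ is independent of $n$, $L$ and the architecture.*

Different choices of $N$ and $L$ give the following consequences.

**Corollary 1.** *In the setting of Theorem 1, the following hold with constants independent of $N$, $L$ and $\varepsilon$.*

*(i) If $N=\lceil C_1L^2\rceil$, the distance in (4) is at most $C\mathcal A_L^{-\beta}(\log\mathcal A_L)^{2\beta C_2q}$.*

*(ii) If $L\ge C_2q$ is fixed and $N\ge C_1L^2$, it is at most $C\mathcal A_L^{-\beta(1-C_2q/L)}$.*

*(iii) Let $t_l\le d$ for all $l$, $0<\varepsilon\le1/2$ and $N\ge C\log^2(1/\varepsilon)$. The smallest depth at which the distance is at most $\varepsilon$ equals $\beta^{-1}\log_N(1/\varepsilon)+O(1)$.*

*(iv) Let $d=2^q$, $t_l=2$, $r_l=r\ge1$ and $0<\varepsilon\le1/8$. Accuracy $\varepsilon$ is reached with at most $d^{\,C\log\log(d/\varepsilon)}\varepsilon^{-2/r}$ parameters, where $C$ is also independent of $d$.*

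Part (i) verifies the approximation hypothesis of [10] for all composite features, up to a logarithmic factor. Part (iii) concerns the question, raised in [10], of the smallest depth needed to extract a given feature. It answers that question up to an additive constant for composite features and large equal branching. In part (iv), copying the nets of [2] would give size of order $\varepsilon^{-(2/r)\log_2d}$.

Theorem 1 comes from a statement about a single composition, in which the inner features need not be smooth. Let $\mathcal L_{N,W}(f,k)$ be the least depth of a tree net $H$ such that $\|f-H-b\|\le N^{-k}$ for some constant $b$, with $b$ and all parameters of $H$ bounded by $W$. By (2), a bound $\mathcal L_{N,W}(f,k)\le\kappa k+c$ means that accuracy $\varepsilon=N^{-k}$ costs at most $7dN^c\varepsilon^{-\kappa}$ parameters.

**Theorem 2.** *Let Assumption 1 hold, let $t\in\mathbb N$, $r>0$, $\kappa\ge0$, and put*

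$$\kappa'=\max\Big\{\frac tr,\ \frac{\kappa}{\min\{r,1\}}\Big\}.\tag{6}$$

*There is $C_0=C_0(\phi,t,r,c_0,\kappa)$ with the following property. Let $k\in\mathbb N$, $N\ge C_0k^2$, $0\le c\le N$ and $W\ge1$. Suppose that $h_1,\dots,h_t:\mathbb I^d\to\mathbb I$ satisfy*

$$\mathcal L_{N,W}(h_j,i)\le\kappa i+c\quad\text{for all integers }1\le i\le\frac{k}{\min\{r,1\}}+C_0.\tag{7}$$

*Then, for every $g\in Lip_t^{(r,c_0)}$ and with $W'=W+N^{C_0k}$,*

$$\mathcal L_{N,W'}\big(g(h_1,\dots,h_t),k\big)\le\kappa'k+c+C_0.\tag{8}$$

Substituting one tree into another gives the sum of the two numbers in (6). A similar accumulation of exponents occurs, for different function classes, in the tree construction of E and Wojtowytsch [12]. For Boolean formulas, Karchmer, Raz and Wigderson [13] conjectured that depths essentially add under composition, and a strong form of this conjecture was recently refuted by a special example [14]. Theorem 2 holds for all Hölder outer functions. It relies on cheap coarse approximations of the inner features, and we draw no Boolean conclusion from it.

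Several of our tools have classical origins. Using coarse approximations often and fine ones rarely is the principle of multilevel Monte Carlo [15], and our ordering of the digits resembles Estrin's scheme for polynomials [16]. Redundant digits that stop carries come from computer arithmetic [17]. Digit extraction by neural nets appears in [18], and shifted copies are combined to remove exceptional sets in [19]. Local Taylor polynomials and the sigmoidal product gate are used as in [11]. The new step is Lemma 4 below, which applies an arbitrary table to quantized features at the larger of the two costs.

The rectified linear unit (ReLU) $u_+=\max\{u,0\}$ is excluded both in [10] and by Assumption 1. Our construction extends to it, up to a saturation order.

**Theorem 3.** *Let $\phi(u)=u_+$, let $r_l\ge1$ for all $l$, and put $\beta^*=\min\{\beta,2\}$. There are $C_4,\alpha\ge1$, depending only on $c_0,\mathbf t,\mathbf r$, such that for $L\ge1$ and even $N\ge C_4L^2$,*

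$$\tfrac1{32}(2N)^{-2L}\le\operatorname{dist}\big(\mathcal C_q,\mathcal H^{tree}_{N,L,\alpha}\big)\le(N/2)^{-\beta^*(L-C_4\log(L+1))}.\tag{9}$$

Suppose also that $t_l\le d$ for all $l$. By (5) and (9), the exponent of ReLU tree nets of fixed depth $L$, as $N\to\infty$, then lies between $\beta^*(1-C_4\log(L+1)/L)$ and $\beta^*$.

## 4. GENERALIZATION ERROR FOR COMPOSITE FEATURES

We now turn to least squares regression. Let $(\mathbf x_i,y_i)$, $1\le i\le m$, be independent samples from a probability measure $\rho$ on $\mathbb I^d\times[-M,M]$. Let $f_\rho$ be the regression function and $\mathcal E(f)=\int(f(\mathbf x)-y)^2d\rho$. Write $\pi_M$ for truncation to $[-M,M]$. Empirical risk minimization on tree nets is defined by

$$f_m\in\arg\min_{f\in\mathcal H^{tree}_{N,L,\alpha}}\frac1m\sum_{i=1}^m\big(f(\mathbf x_i)-y_i\big)^2.$$

**Theorem 4.** *Let Assumption 1 hold, let $f_\rho\in\mathcal C_q$, $m\ge2$ and $0<\delta<1$. With $C_1,C_2,\alpha$ from Theorem 1, set*

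$$N=\lceil C_1(\log_2m)^2\rceil,\qquad L=\Big\lceil\frac{\log_Nm}{2\beta+1}\Big\rceil.$$

*Then, with probability at least $1-\delta$,*

$$\mathcal E(\pi_Mf_m)-\mathcal E(f_\rho)\le Cm^{-\frac{2\beta}{2\beta+1}}(\log m)^{4\max\{1,\beta C_2q\}}\log\frac2\delta,\tag{10}$$

*where $C$ is independent of $m$, $\delta$ and $\rho$.*

The power of $m$ in (10) is the one obtained with feature sharing in [5]. It is shown there to be minimax optimal for Gaussian noise, provided that no level adds dimensions. The estimator does not use the graph of the composition, since the same regular tree serves all of $\mathcal C_q$.

## 5. PROOFS OF MAIN RESULTS

Until Theorem 2 is proved, its data are fixed and $\Lambda=N^k$. The letter $C$ denotes constants depending only on $\phi,t,r,c_0,\kappa$, and $C_0$ is chosen last. A quantity is *moderate* if its absolute value is at most $\Lambda^C$.

A *net* means a tree net plus a constant. A layer may use fewer than $N$ neurons, since coefficients can be zero. The *outer parameters* of a net are its constant and the coefficients $a_j$ of its top layer. When a net $H$ is fed to a new neuron $\phi(wH+b)$, only its outer parameters change, and they cease to be outer.

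A moderate function $F$ on $E\subseteq\mathbb I^d$ is *realizable on $E$ at depth $D$* if, for each $0<\tau\le1$, there is a net $H$ of depth at most $D$ such that:

- $|H-F|\le\tau$ on $E$;
- the outer parameters are bounded by $(\Lambda/\tau)^C$;
- the other parameters are bounded by $W+(\Lambda/\tau)^C$.

The constants in the conclusion of a lemma depend on those in its hypothesis. This is harmless, because the lemmas are nested only a bounded number of times. For longer iterations we estimate the errors explicitly.

Define the approximate identity

$$I_\eta(u)=\frac{\phi(\theta_0+\eta u)-\phi(\theta_0)}{\eta\phi'(\theta_0)},\qquad0<\eta\le1.$$

Assumption 1 gives, for all $u\ne0$,

$$|I_\eta(u)-u|\le C\eta u^2,\qquad|\phi(u/\eta)-\mathbf 1_{u>0}|\le C\eta/|u|,\tag{11}$$

$$\Big|\frac{\phi(\theta_0+\eta u)+\phi(\theta_0-\eta u)-2\phi(\theta_0)}{\eta^2\phi''(\theta_0)}-u^2\Big|\le C\eta|u|^3.\tag{12}$$

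Applying $I_\eta$ successively $p$ times changes a value in $[-R,R]$ by at most $Cp\eta(R+1)^2$, as long as this number is at most $1$. All depths below are at most $CN$. We may therefore pad a realizing net to any larger depth that is needed, and a padded net uses only one neuron in its top layer.

**Lemma 1.** *Let $F_1,F_2,\dots$ be realizable on $E$ at depth $D$, and let $1\le\ell\le Ck$ be an integer. The following are realizable on $E$:*

*(a) an affine function of at most $N^\ell$ of the $F_j$, with moderate coefficients, at depth $D+\ell$;*

*(b) $\phi(wF_1+b)$, with moderate $w$ and $b$, at depth $D+1$;*

*(c) any moderate function of $F_1$, at depth $D+\ell+1$, if $F_1$ takes values in $\{0,\dots,N^\ell-1\}$;*

*(d) $F_1F_2$, at depth $D+2$.*

*Proof.* For (a), scale the nets by their coefficients and add them along an $N$-ary tree of neurons $I_\eta$. There are at most $2N^\ell$ such neurons, and each adds an error at most $\eta\Lambda^C$. Part (b) follows from the Lipschitz property. For (c), a function of $F_1$ is an affine function of the indicators of $F_1>\nu-\frac12$, $1\le\nu<N^\ell$. By (11), these are realizable at depth $D+1$. For (d), apply (12) to $4F_1F_2=(F_1+F_2)^2-(F_1-F_2)^2$. ∎

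The next two lemmas spend exactly one layer per digit. Any larger constant would change the exponent in Theorem 1.

**Lemma 2.** *Let $2\le B\le N$ and $1\le K\le Ck$ be integers. Let $y:E\to[0,1)$ be realizable at depth $D$, with $\operatorname{dist}(B^Ky,\mathbb Z)\ge1/N$ on $E$. Then, for $1\le p\le K$, the $p$-th digit $e_p$ of $y$ in base $B$ is realizable on $E$ at depth $D+p$.*

*Proof.* Let $y_p$ be the fractional part of $B^py$. For $1\le p\le K$ we have $\operatorname{dist}(By_{p-1},\mathbb Z)\ge B^{p-K}/N\ge N^{-K}$, and

$$e_p=\sum_{\nu=1}^{B-1}\mathbf 1_{By_{p-1}>\nu},\qquad y_p=By_{p-1}-e_p.$$

Start from a net $\tilde y_0$ within $\eta$ of $y$ on $E$, and define

$$\tilde e_p=\sum_{\nu=1}^{B-1}\phi\Big(\frac{B\tilde y_{p-1}-\nu}{\eta}\Big),\qquad\tilde y_p=BI_\eta(\tilde y_{p-1})-\tilde e_p.$$

Each of these nets adds one layer of at most $B$ neurons above copies of $\tilde y_{p-1}$.

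Put $\delta_p=\sup_E|\tilde y_p-y_p|$. As long as $B\delta_{p-1}\le N^{-K}/2$, (11) gives

$$\sup_E|\tilde e_p-e_p|\le CN^{K+1}\eta,\qquad\delta_p\le B\delta_{p-1}+CN^{K+1}\eta,$$

and hence $\delta_p\le CN^{2K}\eta$. Take $\eta=\tau N^{-3K-1}/C$ with $C$ large. The condition on $\delta_{p-1}$ then holds at every step, and the errors are at most $\tau$. For $p\ge1$, the outer parameters of $\tilde y_p$ are at most $CB/\eta$, and they are rescaled only once. The required parameter bounds follow. ∎

**Lemma 3.** *Let $D\ge0$ and $0\le P\le Ck$ be integers. Suppose that $\xi_p:E\to\{0,\dots,N-2\}$ is realizable at depth $D+p$ for $1\le p\le P$. Then, for every moderate function $\Psi$ on $\{0,\dots,N-2\}^P$, the function $\Psi(\xi_1,\dots,\xi_P)$ is realizable on $E$ at depth $D+P+4$.*

*Proof.* By Lemma 1(c) and padding, there are nets $\chi_{p,\nu}$ of depth exactly $D+p+3$, with one top neuron, that are within $\eta^4$ of $\mathbf 1_{\xi_p\ne\nu}$ on $E$.

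We construct nets $F_p[\vec\nu]$ of depth $D+p+4$, indexed by $\vec\nu=(\nu_{p+1},\dots,\nu_P)$, with at most $N-1$ top neurons. Let $F_0[\vec\nu]$ be the constant $\Psi(\vec\nu)$, and set

$$F_p[\vec\nu]=\frac1{\eta\phi'(\theta_0)}\Big\{\sum_{\nu=0}^{N-2}\phi\big(\theta_0+\eta F_{p-1}[\nu,\vec\nu]-\eta^{-2}\chi_{p,\nu}\big)-\phi(\theta_0)\Big\}.\tag{13}$$

The nets $F_{p-1}[\nu,\vec\nu]$ and $\chi_{p,\nu}$ have the same depth and together use at most $N$ top neurons. Each argument of $\phi$ in (13) is therefore a single net of depth $D+p+3$, as required.

Let $R=1+\max|\Psi|$. We claim that, on $E$ and for all $\vec\nu$,

$$|F_p[\vec\nu]-\Psi(\xi_1,\dots,\xi_p,\vec\nu)|\le Cp\eta(R^2+N).\tag{14}$$

Choose $\eta=\tau\Lambda^{-C}$ so small that the right side is at most $\tau$ for $p\le P$. If (14) holds for $p-1$, then all the nets $F_{p-1}$ are bounded by $R$ on $E$. By (11), the term $\nu=\xi_p(\mathbf x)$ in (13), together with $-\phi(\theta_0)$, contributes $F_{p-1}[\xi_p,\vec\nu]+O(\eta R^2)$. In every other term the argument of $\phi$ is at most $-\eta^{-2}/2$, so these terms contribute $O(N\eta)$ in total. This proves (14) by induction. Each parameter is rescaled at most once, by $\eta$ or $\eta^{-2}$, so the parameter bounds hold. ∎

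We now construct the digits of the inner features. Put

$$K=\Big\lceil\frac{k+2}r\Big\rceil+1,\qquad J=2tK+1,\qquad B=N-K,\qquad\lambda=\max\{t,\kappa\}.$$

For large $C_0$ we have $N\ge2K^2$, $N\ge2J$ and $B\ge5$. In particular $(1-K/N)^K\ge1/2$, so that

$$B^{-n}\le2N^{-n},\qquad0\le n\le K.\tag{15}$$

Set $h_{j,0}=0$. For $1\le i\le\max\{K,k+3\}$, let $h_{j,i}$ be a net given by (7). Then $\|h_j-h_{j,i}\|\le N^{-i}$, also for $i=0$. The nets $I_\eta(h_{j,i})$ show that $h_{j,i}$ is realizable on $\mathbb I^d$ at depth $\kappa i+c+1$. Write $\mathbf h=(h_1,\dots,h_t)$ and $\mathbf h_i=(h_{1,i},\dots,h_{t,i})$.

**Lemma 4.** *There are sets $E_0,\dots,E_{J-1}\subseteq\mathbb I^d$ such that every point of $\mathbb I^d$ lies in more than $J/2$ of them. On each $E_\sigma$ there are maps $\mathbf z_0,\dots,\mathbf z_K:E_\sigma\to\mathbb I^t$ with*

$$|\mathbf z_n-\mathbf h|_\infty\le N^{1-n},\tag{16}$$

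*such that every moderate function of $(\mathbf z_0,\dots,\mathbf z_n)$ is realizable on $E_\sigma$ at depth $\lambda n+c+C$.*

*Proof.* For $1\le j\le t$, $0\le i<K$ and $0\le\sigma<J$, define the normalized and shifted increments

$$y^\sigma_{j,i}=\frac12+\frac{B^i}8(h_{j,i+1}-h_{j,i})+\frac\sigma JB^{-K}.\tag{17}$$

Since $|h_{j,i+1}-h_{j,i}|\le2N^{-i}$, they take values in $(0,1)$. Let $E_\sigma$ be the set on which $\operatorname{dist}(B^Ky^\sigma_{j,i},\mathbb Z)\ge1/(2J)$ for all $j$ and $i$. For fixed $\mathbf x,j,i$, the $J$ numbers $B^Ky^\sigma_{j,i}(\mathbf x)$ are equally spaced modulo $1$, so at most one violates this condition. Hence $\mathbf x$ lies outside at most $tK<J/2$ of the sets.

Fix $\sigma$ and work on $E_\sigma$. Let $e_{j,i,p}$ be the $p$-th digit of $y^\sigma_{j,i}$ in base $B$. By Lemmas 1 and 2, it is realizable at depth $\kappa i+p+c+C$ for $p\le K$. Form the column sums

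$$S_{j,l}=\sum_{i=0}^{l-1}e_{j,i,l-i}\quad(1\le l\le K),\qquad S_{j,K+1}=0,$$

and perform a single carry:

$$\xi_{j,l}=(S_{j,l}\bmod B)+\lfloor S_{j,l+1}/B\rfloor,\qquad1\le l\le K.$$

Since $0\le S_{j,l}<KB\le N^2$, we have $0\le\xi_{j,l}\le B+K-2=N-2$. Moreover, $\kappa i+(l-i)\le\lambda l$ for $i\le l$. Lemma 1(a,c) therefore shows that

$$\xi_{j,l}\ \text{ is realizable on }E_\sigma\text{ at depth }\lambda l+c+C.\tag{18}$$

We next check that these digits represent $h_j$. Because $S_{j,1}<B$, the carry preserves the represented number, and so

$$\sum_{l=1}^K\xi_{j,l}B^{-l}=\sum_{l=1}^KS_{j,l}B^{-l}=\sum_{i=0}^{K-1}B^{-i}y^\sigma_{j,i}+O(KB^{-K}).$$

By (17), the last sum telescopes to $\frac12\sum_{i<K}B^{-i}+\frac18h_{j,K}+O(B^{-K})$. Define the components of $\mathbf z_n$ by

$$z_{j,n}=\pi_1\Big(8\sum_{l=1}^n\xi_{j,l}B^{-l}-4\sum_{i=0}^{K-1}B^{-i}\Big).$$

The omitted digits contribute $O(B^{-n})$, and $h_j$ takes values in $\mathbb I$. Thus (15) gives $|z_{j,n}-h_j|\le CKN^{-n}\le N^{1-n}$, which is (16).

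Finally, a function of $(\mathbf z_0,\dots,\mathbf z_n)$ is a function of the $tn$ digits $\xi_{j,l}$ with $l\le n$. Give $\xi_{j,l}$ the position $p=t(l-1)+j$, so that the finest digits are nearest to the root in (13). By (18), Lemma 3 applies with $D=\lceil(\lambda-t)n+c+C\rceil$. The resulting depth is $D+tn+4\le\lambda n+c+C$. ∎

The next lemma removes the exceptional sets by a majority vote.

**Lemma 5.** *Let $\|f\|\le1$ and $\varepsilon=N^{-k-1}$. Suppose that, for each $\sigma$, a function $F_\sigma$ is realizable on $E_\sigma$ at depth $D$ and satisfies $|F_\sigma-f|\le\varepsilon/2$ there. Then some function within $6\varepsilon$ of $f$ is realizable on $\mathbb I^d$ at depth $D+C$.*

*Proof.* Fix realizing nets $G_\sigma$ with $|G_\sigma-f|\le\varepsilon$ on $E_\sigma$. Their outer parameters are moderate and $\phi$ is bounded. Hence $\|G_\sigma\|\le R$ for a moderate $R\ge1$, and each $G_\sigma$ is realizable on all of $\mathbb I^d$ at depth $D$. With a sufficiently small $\eta=\Lambda^{-C}$, put

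$$\chi(u)=\phi\Big(\frac{u+3\varepsilon}\eta\Big)-\phi\Big(\frac{u-3\varepsilon}\eta\Big),\qquad w_\sigma=\phi\Big(\eta^{-2}\Big[\sum_{\sigma'}\chi(G_\sigma-G_{\sigma'})-\frac J2\Big]\Big).$$

We have $0\le\chi\le1$. By (11), $\chi(u)$ is within $C\eta/\varepsilon$ of $1$ for $|u|\le2\varepsilon$, and within $C\eta/\varepsilon$ of $0$ for $|u|\ge4\varepsilon$. At every point, at least $(J+1)/2$ of the $G_{\sigma'}$ are within $\varepsilon$ of $f$. The bracket is therefore at least $1/4$ on $E_\sigma$, and at most $-1/4$ where $|G_\sigma-f|>5\varepsilon$. Consequently,

$$w_\sigma\ge1-C\eta^2\ \text{ on }E_\sigma,\qquad w_\sigma\le C\eta^2\ \text{ where }|G_\sigma-f|>5\varepsilon.$$

Now set

$$V_\sigma=\phi\Big(\eta^{-1}\Big[\sum_{\sigma'<\sigma}w_{\sigma'}-\frac12\Big]\Big)\quad(0\le\sigma\le J),\qquad\omega_\sigma=V_{\sigma+1}-V_\sigma.$$

The $\omega_\sigma$ are nonnegative, and their sum $V_J-V_0$ lies in $[1-C\eta,1]$. The Lipschitz property gives $\omega_\sigma\le C\eta$ where $|G_\sigma-f|>5\varepsilon$. Hence

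$$\Big\|\sum_\sigma\omega_\sigma G_\sigma-f\Big\|\le5\varepsilon+CJR\eta\le6\varepsilon.$$

Since $2J\le N$, this sum is obtained from the $G_\sigma$ by a bounded number of nested applications of Lemma 1(a,b,d) with $\ell=1$. ∎

**Proof of Theorem 2.** Let $T_{\mathbf z}$ be the Taylor polynomial of $g$ of degree $s$ at $\mathbf z\in\mathbb I^t$. Then $|g(\mathbf u)-T_{\mathbf z}(\mathbf u)|\le C|\mathbf u-\mathbf z|_\infty^r$ on $\mathbb I^t$. Write $T_{\mathbf z}(\mathbf u)=\sum_{|\gamma|\le s}p_\gamma(\mathbf z)\mathbf u^\gamma$, where $|p_\gamma|\le C$. On $E_\sigma$ define

$$F_\sigma=T_{\mathbf z_K}(\mathbf h_{k+3})=\sum_{|\gamma|\le s}p_\gamma(\mathbf z_K)\,\mathbf h_{k+3}^\gamma.\tag{19}$$

By (16) and the choice of $K$,

$$|F_\sigma-g(\mathbf h)|\le CN^{-(K-1)r}+CN^{-k-3}\le CN^{-k-2}.\tag{20}$$

By Lemmas 4 and 1, $F_\sigma$ is realizable on $E_\sigma$ at depth

$$\max\{\lambda K,\kappa(k+3)\}+c+C\le\kappa'k+c+C,$$

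because $\max\{\lambda/r,\kappa\}=\kappa'$. For large $C_0$, the bound in (20) is at most $N^{-k-1}/2$. Apply Lemma 5 and realize the resulting function with $\tau=N^{-k-1}$. We obtain a net with error at most $7N^{-k-1}\le N^{-k}$ and parameters at most $W+N^{Ck}$. Theorem 2 follows. ∎

In the remaining proofs, constants depend on the quantities allowed in the respective statements.

**Proof of Theorem 1.** Put $\kappa_0=0$ and $\kappa_l=\max\{t_l/r_l,\ \kappa_{l-1}/\min\{r_l,1\}\}$. By (3), $\kappa_q=1/\beta$. Let $C_0$ be a large integer for which Theorem 2 holds for all the triples $(t_l,r_l,\kappa_{l-1})$. Given $k\ge1$, define

$$k_q=k,\qquad k_{l-1}=\lceil k_l/\min\{r_l,1\}\rceil+C_0,\qquad W_l=(l+1)N^{C_0k_0}.$$

Then $C_0q\le k_0\le C(k+q)$. If $N\ge C_0k_0^2$, we claim that

$$\mathcal L_{N,W_l}(f,i)\le\kappa_li+C_0l,\qquad f\in\mathcal C_l,\quad1\le i\le k_l.\tag{21}$$

For $l=0$, use the nets $I_\eta(x^{(j)})$, which have depth $0$. The induction step is Theorem 2.

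Given $L$, take $k=\lfloor\beta(L-C_0q-1)\rfloor$ and $C_2=C_0+1+2/\beta$. If $k<1$, the right side of (4) is at least $1$ and the zero net suffices. Otherwise $q\le L$ and $k_0\le CL$, so $N\ge C_1L^2$ implies $N\ge C_0k_0^2$ for a suitable $C_1$.

By (21), each $f\in\mathcal C_q$ is within $N^{-k}$ of a net of depth at most $L-1$. Pad this net to depth $L$ with a further error at most $N^{-k}$. Since $\phi(\theta_0)>0$, a second top neuron $a\phi(0+\theta_0)$ can produce the additive constant. The result has the form (1), and its parameters are at most $N^{\alpha L}\le\mathcal A_L^\alpha$ for a suitable $\alpha$. Its error is at most $2N^{-k}\le N^{-\beta(L-C_2q)}$.

If $t_l=t$ and $r_l=r\ge1$ for all $l$, then at most two different triples occur and $k_0=k+C_0q$. No constant then depends on $q$. ∎

**Proof of Proposition 1.** Induction over the layers shows that all values in the net are bounded by $n^{CL}$. A second induction shows that changing every parameter by at most $\tau$ changes the output by at most $n^{CL}\tau$. Discretizing the parameters gives the usual bound for uniform covering numbers,

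$$\log\mathcal N(\varepsilon,\mathcal F)\le n\log(n^{CL}/\varepsilon),\qquad0<\varepsilon\le1.\tag{22}$$

We use the test functions of [5]. Let $i$ attain the minimum in (3), and divide $\mathbb I^{t_i}$ into $P=p^{t_i}$ equal cubes. On any subset of the cubes, place nonnegative smooth bumps whose height is a small constant times $p^{-r_i}$. This gives $2^P$ functions in $Lip_{t_i}^{(r_i,c_0)}$. Below level $i$, use coordinate projections to supply $x^{(1)},\dots,x^{(t_i)}$. At each level $l>i$, use $|u_1|^{r_l}$ if $r_l\le1$ and $u_1$ otherwise.

We obtain $2^P$ members of $\mathcal C_q$ at mutual distances at least $5\varepsilon$, where $\varepsilon=c_2P^{-\beta}$ and $c_2>0$ is a constant. If $\operatorname{dist}(\mathcal C_q,\mathcal F)<\varepsilon$, then $2^P\le\mathcal N(\varepsilon,\mathcal F)$. This contradicts (22) when $p$ is the least integer with $p^{t_i}\ge C'Ln\log n$ and $C'$ is large. Hence (5) holds. ∎

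**Proof of Corollary 1.** Parts (i) and (ii) follow from (2), (4) and $L\le\log_2\mathcal A_L$.

For (iii) and (iv), put $L=\lceil\beta^{-1}\log_N(1/\varepsilon)+C_2q\rceil$. In (iii), the assumption on $N$ gives $N\ge C_1L^2$, so this depth suffices. If a depth $L'\le L$ also suffices, then (5) and (2) give $\varepsilon\ge C^{-1}N^{-\beta(L'+2)}$, which is the matching lower bound.

In (iv) we have $L\le C\log(d/\varepsilon)$ for every $N\ge2$. We may thus take $N$ of order $\log^2(d/\varepsilon)$. Then $\mathcal A_L\le7dN^{C_2q+1}\varepsilon^{-2/r}$ with $q=\log_2d$, as claimed. ∎

**Proof of Theorem 3.** The lower bound is the usual count of linear pieces [20]. On the first coordinate axis, a ReLU tree net has at most $2(2N)^L$ pieces. It is therefore affine on an interval of length at least $(2N)^{-L}$. On that interval, its error for $(x^{(1)})^2/4\in\mathcal C_q$ is at least $(2N)^{-2L}/32$.

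For the upper bound, we first use the ramp $\phi_*(u)=u_+-(u-1)_+$. With $\theta_0=1/2$ it satisfies Assumption 1, except that $\phi_*''(\theta_0)=0$. Thus Lemma 1(a–c) and Lemmas 2–4 remain valid. We show that, for $r\ge1$, Theorem 2 holds for $\phi_*$ with the right side of (8) replaced by

$$\max\{\kappa',1/2\}\,k+c+C_0\log(k+2).\tag{23}$$

We must replace the two uses of Lemma 1(d), in Lemma 5 and in (19).

*The vote.* For the ramp, $w_\sigma=1$ on $E_\sigma$ and $w_\sigma=0$ where $|G_\sigma-f|>5\varepsilon$. Hence

$$\max_\sigma\{G_\sigma-(R+2)(1-w_\sigma)\}$$

is within $5\varepsilon$ of $f$. We have $I_\eta(u)=u$ for $|u|\le1/(2\eta)$, and $\max\{u,u'\}=u'+R'\phi_*((u-u')/R')$ for $|u-u'|\le R'$. So $\lceil\log_2J\rceil$ rounds of pairwise maxima compute this function exactly, with moderate new parameters. The additional depth is at most $C\log(k+2)$.

*Products.* Let $U_1,\dots,U_p$, with $p\le s+1$, be bounded by $1$ and realizable at depth $D$. In the identity

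$$U_1\cdots U_p=\frac1{2^pp!}\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\Big(\sum_i\epsilon_iU_i\Big)^p,$$

replace $u^p$ by its piecewise linear interpolant on $N^\ell$ equal subintervals of $[-p,p]$. The interpolant is an affine function of $N^\ell$ ramps. Therefore a function within $CN^{-2\ell}$ of the product is realizable at depth $D+\ell+C$.

*The Taylor polynomial.* Since $r\ge1$, we have $K\le k+3$. With the convention $T_{\mathbf z_{-1}}=0$, write

$$T_{\mathbf z_K}(\mathbf u)=\sum_{n=0}^K\big(T_{\mathbf z_n}-T_{\mathbf z_{n-1}}\big)(\mathbf u)=\sum_{n=0}^K\sum_{|\gamma|\le s}c_{n,\gamma}(\mathbf u-\mathbf z_n)^\gamma.$$

Each $c_{n,\gamma}$ is a function of $(\mathbf z_0,\dots,\mathbf z_n)$. Taylor's formula for $\partial^\gamma g$ and (16) give $|c_{n,\gamma}|\le N^{C-n(r-|\gamma|)}$. Substitute $\mathbf u=\mathbf h_{k+3}$ and expand, using

$$h_{j,k+3}-z_{j,n}=(h_{j,n}-z_{j,n})+\sum_{i=1}^{k+3-n}(h_{j,n+i}-h_{j,n+i-1}).$$

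Assign the index $i=0$ to the first term. The term of index $i$ is then bounded by $2N^{1-n-i}$.

In this way $F_\sigma$ becomes a sum of at most $N^{C'}$ products, each with at most $s+1$ factors, for some constant $C'$. For one such product, let $i$ be the largest index that occurs, with $i=0$ if $\gamma=0$, and put $\mu=nr+i$. After enlarging $C'$, the bounds on its factors multiply to at most $N^{C'-\mu}$. By Lemma 4, the factors are realizable at depth

$$\lambda n+\kappa i+c+C\le\kappa'\mu+c+C.$$

Let $k'=k+2C'+2$, and discard the product if $\mu\ge k'$. Otherwise, divide the factors by their bounds and apply the product construction with $\ell=\lceil(k'-\mu)/2\rceil$. In either case the error is at most $CN^{C'-k'}$, so the total error is at most $CN^{-k-2}$. The depth is at most

$$\kappa'\mu+\tfrac12(k'-\mu)+c+C\le\max\{\kappa',1/2\}\,k+c+C,$$

and summing the products adds a bounded number of layers. Together with (20) and the vote, this proves (23).

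Now iterate (23) as in the proof of Theorem 1. Since all $r_l\ge1$, the final coefficient of $k$ is $\max\{1/\beta,1/2\}=1/\beta^*$, and the additive term is $O(\log(L+1))$. Ramp trees with branching $N/2$ therefore attain the upper bound in (9). Replacing each ramp above the bottom layer by two ReLU neurons gives branching $N$. The bottom layer only uses $\phi_*(1/2+\eta x^{(j)})$ with $\eta\le1/2$, where the ramp and the ReLU agree. ∎

**Proof of Theorem 4.** We use the oracle inequality of [10, Theorem 2], written as in its proof with the covering number in place of its upper bound. Let $\|\cdot\|_\rho$ be the $L^2$ norm for the distribution of $\mathbf x$. For the empirical risk minimizer $f_m$ over $\mathcal H$, every $h\in\mathcal H$ and every $\varepsilon>0$, the event

$$\mathcal E(\pi_Mf_m)-\mathcal E(f_\rho)>\varepsilon+2\|h-f_\rho\|_\rho^2$$

has probability at most

$$\mathcal N\Big(\frac\varepsilon{16M},\mathcal H\Big)\exp\Big\{-\frac{3m\varepsilon}{512M^2}\Big\}+\exp\Big\{-\frac{3m\varepsilon^2}{16(3M+\|h\|)^2(6\|h-f_\rho\|_\rho^2+\varepsilon)}\Big\}.\tag{24}$$

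Our choice of parameters gives $L\le\log_2m$, and hence $N\ge C_1L^2$. By Theorem 1, there is $h\in\mathcal H^{tree}_{N,L,\alpha}$ with

$$\|h-f_\rho\|\le a:=\min\{1,N^{-\beta(L-C_2q)}\}.$$

In particular $\|h\|\le2$. By (22) and $\log\mathcal A_L\le C\log m$, both terms in (24) are at most $\delta/2$ for

$$\varepsilon=C\Big(a^2+\frac{L\mathcal A_L\log m}m\Big)\log\frac2\delta.$$

Finally, $m^{1/(2\beta+1)}\le N^L\le Nm^{1/(2\beta+1)}$, so

$$a^2\le N^{2\beta C_2q}m^{-\frac{2\beta}{2\beta+1}},\qquad\frac{L\mathcal A_L\log m}m\le C(\log m)^4m^{-\frac{2\beta}{2\beta+1}}.$$

These two bounds give (10). ∎

## 6. CONCLUSION

We proved that sigmoidal tree nets with polynomially bounded parameters approximate and learn any fixed hierarchy of Hölder functions with the same exponents as nets of logarithmic depth that share features. For these classes, the balance of capacity and approximation ability proposed in [10] therefore holds up to logarithmic factors. Our powers of the logarithm grow with the number of levels, and we do not claim that they are sharp. We also do not know whether one fixed depth can attain the exponent $\beta$ exactly, or whether some loss, as in Corollary 1(ii), is unavoidable.
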